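\documentclass[11pt]{article}
\usepackage{times,amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\title{The Sample Complexity of Robust Gaussian Testing and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the statistical cost of outliers for arbitrary testing and estimation problems about a multivariate Gaussian. Our main result is that tolerating an adversary who replaces an $\eps$-fraction of $N$ samples is equivalent to solving the same problem on \emph{clean} data with failure probability $\exp(-\eps^2N)$. The equivalence loses constant factors in the sample size and the error, and a factor $O(\log(1/\eps))$ in $\eps$. It makes no assumption on the dimension, the covariances, or the structure of the hypotheses. It also characterizes differentially private Gaussian testing.

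Our second result concerns Huber's weaker contamination model. For every testing problem on a bounded family of Gaussians, robustness to a constant rate of Huber noise already implies exponentially small failure probability on clean data. The $\Omega(d^2)$ lower bound for robust covariance testing is one instance of this implication.

As applications, we obtain nearly tight bounds for robust and for private covariance testing in all parameters. We also show that the spectrum of a bounded covariance matrix can be estimated to any constant accuracy from $d^{1-\Omega(1)}$ samples, even if a constant fraction of them is adversarial. Thus robust inference can be polynomially cheaper than learning.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

This paper relates two requirements on a statistical procedure: that it withstand outliers, and that it almost never fail on clean data. We review each in turn.

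\paragraph{Robust Testing}
A small constant fraction of outliers does not change the order of the number of samples needed to learn a Gaussian on $\R^d$ to constant accuracy. Testing behaves differently. Outliers raise the cost of testing the mean from $\sqrt d$ to $d$~\cite{DKS17}. Diakonikolas and Kane~\cite{DK21} showed that they raise the cost of testing the covariance from $d$~\cite{CM13} to $d^2$. They asked how robustness affects testing in other parametric problems, and whether robust testers can use fewer samples than learners.

Later work treated sparse means~\cite{GC22}, and found the cost of detecting a mean of norm $\alpha$ against an adaptive adversary to be $\widetilde\Theta(\sqrt d/\alpha^2+d\eps^2/\alpha^4)$~\cite{Nar22,CHLLN23}. Each of these results has its own tester or hard instance. General theories exist for two simple hypotheses~\cite{CKMSU19,VPJ26} and for estimation rates governed by metric entropy~\cite{CGR16}. They do not determine the cost of composite testing in high dimensions.

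\paragraph{High-Confidence Inference}
Repetition drives the failure probability of a tester down to $e^{-D}$ at the price of a factor $D$ in samples, but this is often wasteful~\cite{DGPP18}. The true dependence on $D$ is a question about large deviations, with no adversary in it. It has an elementary link to robustness. If $D\gg\eps\log(1/\eps)N$, then by a union bound the procedure is correct on all subsets of $(1-2\eps)N$ samples at once, and it can be made robust. For general distributions this exponent is nearly optimal. Coins of bias $0$ and $\eps/2$ can be distinguished with failure probability $e^{-\eps N/2}$, yet an adversary can erase the difference.

\paragraph{This Work}
We look for one principle that covers all Gaussian problems.

\begin{question}
Given an arbitrary testing or estimation problem about a Gaussian, which property of the clean problem determines its robust sample complexity?
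\end{question}

The answer is its sample complexity at failure probability $e^{-\eps^2N}$. The exponent is quadratically smaller in $\eps$ than the union bound requires, and it is nearly tight for \emph{every} problem.

\subsection{Our Results and Techniques}

A \emph{Gaussian problem} consists of a set $\mathcal P$ of Gaussians on $\R^d$, possibly degenerate, and a map $\tau$ from $\mathcal P$ to a separable metric space with metric $\rho$. An estimator $\hat\tau$ has \emph{error $r$} and \emph{failure probability $\delta$} if $\Pr[\rho(\hat\tau,\tau(P))>r]\le\delta$ for all $P\in\mathcal P$. Testing is the case $\tau\in\{0,1\}$, $r=1/4$. Testers have failure probability $1/3$ unless stated otherwise. Two-sample problems, independence testing, and jointly Gaussian regression are all included.

An \emph{$\eps$-corrupted sample} of size $N$ arises from $N$ i.i.d.\ samples when an adversary inspects them and replaces at most $\eps N$ of them~\cite{DKKLMS16}. Guarantees must then hold against all adversaries. In \emph{Huber's model}~\cite{Huber64}, the samples are i.i.d.\ from $(1-\eps)P+\eps B$ for an unknown $B$, under either hypothesis. Throughout, $\beps=\eps\log(1/\eps)$.

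\begin{theorem}[Main Result]\label{thm:main}
There is a universal constant $C$ such that the following hold for every Gaussian problem and every $r>0$.
\begin{enumerate}
\item[(a)] Suppose an estimator has error $r$ and failure probability $e^{-D}$ on $n$ clean samples. If $0<\eps\le1/C$, $N\ge Cn$, and
\[
D\ge C(1+\beps^2N),
\]
then some estimator has error $3r$ and failure probability $1/10$ on $\eps$-corrupted samples of size $N$.
\item[(b)] Suppose an estimator has error $r$ and failure probability $2/5$ on $\eps$-corrupted samples of size $N$, for some $\eps>0$. Then some estimator has error $3r$ and failure probability $5e^{-\eps^2N}$ on $N$ clean samples.
\end{enumerate}
\end{theorem}

When $\eps\to0$, Huber's adversary can be strictly weaker than the adaptive one~\cite{CHLLN23}. At constant rates, we show that it too forces exponential confidence.

\begin{theorem}\label{thm:huber}
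For all $\eps\in(0,1/2)$ and $\beta\ge1$ there is a constant $C_{\eps,\beta}$, independent of $d$, with the following property. Consider any testing problem all of whose Gaussians $\normal(\mu,\Sigma)$ satisfy
\begin{equation}\label{eq:bounded}
\|\mu\|\le\beta,\qquad \|\Sigma-I\|_F\le\beta,\qquad \Sigma\succeq I/\beta .
\end{equation}
If it can be solved with $n$ samples in Huber's model at rate $\eps$, then it can be solved with failure probability $e^{-n}$ from $C_{\eps,\beta}\,n$ clean samples.
\end{theorem}

By Theorem~\ref{thm:main}(a), such a problem can then be solved with $O(n)$ samples against an adaptive adversary with a smaller constant rate. The general simulation of Blanc and Valiant~\cite{BV25} covers all tasks and keeps the rate, but its sample size is polynomial in $n$ and in the logarithm of the domain size.

\paragraph{Applications}
A tester is \emph{$\xi$-private} if changing one sample changes the probability of each output by a factor of at most $e^\xi$.

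\begin{corollary}\label{cor:private}
There is a universal $C$ such that the following holds for every Gaussian testing problem and $0<\xi\le1$. A clean tester with $n$ samples and failure probability $e^{-D}$ yields a $\xi$-private tester with $N$ samples whenever $N\ge C(n+1/\xi)$ and $D\ge C+C\log^2(\xi N)/(\xi^2N)$. Conversely, a $\xi$-private tester with $N$ samples yields a clean tester with $N$ samples and failure probability $5e^{-1/(100\xi^2N)}$.
\end{corollary}

Next, the message of~\cite{DK21}, that robust covariance testing requires learning, holds for every bounded class of alternatives. Let $\mathcal A$ be a set of symmetric matrices of Frobenius norm at most $1/2$. Let $e^{H(\eta)}$ be the least size of a set of matrices $V$ of unit Frobenius norm such that each $A\in\mathcal A$ has $\ip{A,V}\ge\eta$ for one of them. Thus $H(\eta)$ is the description length of a weak estimate of $A$.

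\begin{corollary}\label{cor:cover}
Consider testing $\normal(0,I)$ against $\{\normal(0,I+A):A\in\mathcal A\}$. For every $\eps\in(0,1/2)$ there is $\eta>0$, depending only on $\eps$, such that $\Omega_\eps(H(\eta))$ samples are necessary in Huber's model. Conversely, for every $\eta\le 1/2$, an $\eps$-corrupted sample of size $O((1+H(\eta))/\eta^2)$ suffices if $\beps\le\eta/C$.
\end{corollary}

\begin{theorem}\label{thm:cov}
Consider testing $\normal(0,I)$ against $\{\normal(0,\Sigma):\|\Sigma-I\|_F\ge\gamma\}$, where $\gamma,\eps\le1/2$ and $\xi\le1$. If $\beps\le\gamma/C$, the sample complexity under $\eps$-corruption is $O(d/\gamma^2+d^2\beps^2/\gamma^4)$ and $\Omega(d/\gamma^2+d^2\eps^2/\gamma^4)$. The $\xi$-private sample complexity is
\[
\widetilde\Theta\Big(\frac d{\gamma^2}+\frac{d^{2/3}}{\gamma^{4/3}\xi^{2/3}}+\frac1{\gamma\xi}\Big).
\]
\end{theorem}

Finally, robustness does not always require learning. Kong and Valiant~\cite{KV17}, building on~\cite{LNW14}, estimate the $p$-th spectral moment from $O(d^{1-2/p})$ clean samples. We show that a constant fraction of outliers changes the exponent to exactly $1-1/(p-1)$.

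\begin{theorem}\label{thm:spec}
Fix an integer $p\ge2$, and let $\eps\le1/C$ and $N\le d/C_p$. Given an $\eps$-corrupted sample of size $N$ from $\normal(0,\Sigma)$ with $\Sigma\preceq I$, the optimal error for estimating $\tr(\Sigma^p)/d$ with failure probability $1/10$ is
\[
O_p\Big((1+\beps\sqrt N)\frac{d^{p/2-1}}{N^{p/2}}\Big)\quad\text{and}\quad
\Omega_p\Big(\min\Big\{1,(1+\eps\sqrt N)\frac{d^{p/2-1}}{N^{p/2}}\Big\}\Big).
\]
Moreover, for every fixed $\delta\in(0,1)$ and large $d$, an $\eps$-corrupted sample of size $O_\delta(d^{1-\delta/C})$ suffices to estimate the sorted eigenvalues with $\frac1d\sum_i|\hat\lambda_i-\lambda_i|\le\delta$.
\end{theorem}

Here $\delta$ may be far smaller than $\eps$. Learning $\Sigma$ to a small constant error in the corresponding normalized trace norm takes $\Omega(d)$ samples, even without outliers.

\paragraph{Proof Overview and Comparison to Prior Work}
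Theorem~\ref{thm:main}(b) is an application of the blowing-up lemma~\cite{Marton86}, which has been used for poisoning attacks in~\cite{MDM19}. The substance is in part (a). Like the mean tester of~\cite{Nar22,CHLLN23}, we seek a statistic that is correct on every large subset of the clean sample. Their statistic is an explicit quadratic form. We must start from a black box whose failure probability is far too large for a union bound.

We feed the black box randomly rotated combinations of the samples. These have the right law whatever the mean and covariance are. We show that averaging over the rotation acts like the Gaussian noise operator in the \emph{unknown} whitened coordinates, up to an exponentially small remainder. Wang's Harnack inequality~\cite{Wang97} then turns failure probability $e^{-D}$ into a Euclidean margin $\sqrt D$, as in randomized smoothing~\cite{CRK19}. Exchanging $\eps N$ samples moves the data by about $\sqrt{\eps Nd}$, which can be much more than this margin. However, the margin is rotation invariant, so its gradient is spread evenly over the samples. Using the Maurey--Pisier interpolation~\cite{Pisier86}, we show that no choice of subset reduces it by more than $O(1+\beps\sqrt N)$. Schechtman~\cite{Sch06} used a related increment bound for norms.

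For Theorem~\ref{thm:huber}, duality gives two priors that cannot be distinguished with exponential confidence. An extremal exponential tilt makes them sub-Gaussian, in the spirit of mean-field decompositions~\cite{Eldan20}. From~\cite{DKS17,DK21} we take the idea of choosing the noise to cancel the first-order effect of the parameter. We show that this can be done for every sub-Gaussian prior. The resulting $\chi^2$-divergence may be infinite, so we bound only its low-order terms and finish by analytic continuation.

The passage between robustness and privacy in Corollary~\ref{cor:private} is standard~\cite{Nar22,GH22,HKMN23}.

\section{Proof of Main Result}

\subsection{Notation and Basic Facts}

Samples are the rows of a matrix, and $d_H$ counts the rows in which two matrices differ. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|$ for the Euclidean, Frobenius, or $L^2$ norm. The all-ones vector is $\one$, and $Z$ always has i.i.d.\ standard Gaussian entries. The constants $c,C$ may change from line to line. Sets defined by quantifying over corruptions are universally measurable, and we do not comment on this further.

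We use the following standard properties of the Hermite expansion.

\begin{fact}\label{fact:hermite}
A square-integrable function on Gaussian space has an orthogonal expansion $f=\sum_jf_j$, where $f_j$ has pure Hermite degree $j$. If $U$ has orthonormal rows, then $x\mapsto f_j(Ux)$ has pure degree $j$. If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $R$, then $|\E f_j(G)f_j(G')|\le\|R\|_2^j\|f_j\|^2$. The noise operator $Tf(x)=\E f(x/2+\sqrt3G/2)$ multiplies $f_j$ by $2^{-j}$.
\end{fact}

\begin{fact}[Harnack inequality]\label{fact:harnack}
For all $x,y$, we have $(Th(x))^2\le T(h^2)(y)\,e^{\|x-y\|^2/3}$.
\end{fact}
\begin{proof}
The density of $\normal(x/2,3I/4)$ with respect to $\normal(y/2,3I/4)$ has second moment $e^{\|x-y\|^2/3}$. Apply Cauchy--Schwarz.
\end{proof}

\begin{fact}\label{fact:blowup}
If $X$ has $N$ independent rows, then $\Pr[X\in\mathcal G]\Pr[d_H(X,\mathcal G)\ge t]\le e^{-t^2/N}$ for all $\mathcal G$ and $t\ge0$.
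\end{fact}
\begin{proof}
Let $a=\E\, d_H(X,\mathcal G)$. By McDiarmid's inequality, the two factors are at most $e^{-2a^2/N}$ and $e^{-2(t-a)_+^2/N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $m\ge n$, let $O$ be Haar distributed on the group of $m\times m$ orthogonal matrices that fix $\one$. Let $\Pi$ be the $n\times m$ matrix that selects the first $n$ rows. A function on $\R^{m\times d}$ is \emph{invariant} if it is unchanged by left multiplication by this group, which contains all permutations. For $f$ on $\R^{n\times d}$, define the invariant function
\[
\mathcal Rf(z)=\E_O f(\Pi Oz).
\]
We first show that $\mathcal R$ damps high degrees.

\begin{lemma}\label{lem:damp}
There are universal $c_0,C_0>0$ such that, if $m\ge C_0n$ and $f_j$ has pure degree $j$, then $\mathcal Rf_j$ has pure degree $j$ and $\|\mathcal Rf_j\|^2\le(4^{-j}+e^{-c_0m})\|f_j\|^2$.
\end{lemma}
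\begin{proof}
The degree is preserved by Fact~\ref{fact:hermite}. Given $O$ and an independent copy $O'$, the matrices $\Pi OZ$ and $\Pi O'Z$ have cross-covariance $\Pi OO'^T\Pi^T\otimes I_d$. Hence
\[
\|\mathcal Rf_j\|^2\le\E\|\Pi O\Pi^T\|_2^j\;\|f_j\|^2 .
\]
Let $x,y\in\R^m$ be unit vectors supported on the first $n$ coordinates, with projections $x_\perp,y_\perp$ onto $\one^\perp$. Then $\ip{x,Oy}=\ip{x,\one}\ip{y,\one}/m+\ip{x_\perp,Oy_\perp}$. In absolute value, the first term is at most $n/m\le1/16$. By concentration on the sphere, the second exceeds $1/16$ with probability at most $2e^{-(m-1)/512}$. A union bound over two $1/4$-nets of size $9^n$ gives
\[
\Pr[\|\Pi O\Pi^T\|_2>1/4]\le2\cdot81^ne^{-(m-1)/512}\le e^{-c_0m}.
\]
The norm never exceeds $1$, so the lemma follows.
\end{proof}

This converts a small failure probability into a margin.

\begin{lemma}\label{lem:margin}
Let $m\ge C_0n$ and $f:\R^{n\times d}\to[0,1]$ with $\E f(Z)\le e^{-D}$. There are a function $w$ and an invariant $1$-Lipschitz function $\phi$ on $\R^{m\times d}$ such that
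\[
\E\, w(Z)^2\le2e^{-D-c_0m},\qquad \Pr[\phi(Z)\le\sqrt D]\le32e^{-2D/3},
\]
and $\mathcal Rf(z)<1/2$ whenever $\phi(z)>0$ and $|w(z)|\le1/4$.
\end{lemma}
\begin{proof}
Let $J=c_0m/\log4$, and set
\[
h=\sum_{j\le J}2^j\mathcal Rf_j,\qquad w=\mathcal Rf-Th .
\]
Then $w=\sum_{j>J}\mathcal Rf_j$ in $L^2$. Since $\|f\|^2\le e^{-D}$, Lemma~\ref{lem:damp} gives $\|h\|^2\le2e^{-D}$ and $\|w\|^2\le2e^{-D-c_0m}$.

The polynomial $Th$ is invariant. Let $\phi$ be the Euclidean distance to the closed set $\{|Th|\ge1/4\}$. (If this set is empty, take $\phi=\sqrt D+1$, and we are done.) The last assertion is then immediate. By Fact~\ref{fact:harnack}, $T(h^2)(y)\ge e^{-\phi(y)^2/3}/16$ for every $y$. Taking expectations gives $\E e^{-\phi(Z)^2/3}\le16\|h\|^2\le32e^{-D}$. Markov's inequality completes the proof.
\end{proof}

The next lemma shows that resampling a few rows barely changes an invariant Lipschitz function, regardless of $d$.

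\begin{lemma}\label{lem:resample}
Let $m\ge2$ and let $\phi$ be invariant and $1$-Lipschitz on $\R^{m\times d}$. Let $Z'$ be obtained from $Z$ by independently resampling a fixed set of $\ell$ rows. Then
\[
\E\exp\Big(\tfrac13\sqrt{m-1}\,\big(\phi(Z)-\phi(Z')\big)\Big)\le e^{\ell/2}.
\]
\end{lemma}
\begin{proof}
After convolving with a narrow isotropic Gaussian, we may assume that $\phi$ is smooth. Let $Q$ be the coordinate projection onto the resampled rows. For $\vartheta\in[0,\pi/2]$, let $Z_\vartheta=(I-Q)Z+Q(Z\cos\vartheta+Z'\sin\vartheta)$. For each $\vartheta$, the matrix $Z_\vartheta$ is standard Gaussian. Its derivative in $\vartheta$ is independent of it and is distributed as $QZ$. Write $\phi(Z)-\phi(Z')$ as an integral over $\vartheta$, apply Jensen's inequality, and integrate out the derivative. This bounds the expectation in the lemma by
\[
\E\exp\big(s\|Q\nabla\phi(Z)\|^2\big),\qquad s=\pi^2(m-1)/72 .
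\]
By invariance, $\nabla\phi(Z)$ has the same law as $O\nabla\phi(Z)$ with $O$ independent of $Z$. The squared norms of the columns of $\nabla\phi(Z)$ sum to at most $1$. By convexity, it therefore suffices to bound $\E\exp(s\|QOg\|^2)$ for a fixed unit vector $g\in\R^m$.

We have $Og=a\one/\sqrt m+bu$, where $a^2+b^2=1$ and $u$ is a uniform unit vector in $\one^\perp$. So $\|QOg\|^2\le\ell/m+\|Qu\|^2$. Write $u=G/\|G\|$ for a standard Gaussian $G$ in $\one^\perp$. Since $\|G\|^2$ has mean $m-1$ and is independent of $u$, Jensen's inequality gives
\[
\E e^{s\|Qu\|^2}\le\E e^{s\|QG\|^2/(m-1)}\le(1-\pi^2/36)^{-\ell/2}.
\]
Finally, $e^{\pi^2\ell/72}(1-\pi^2/36)^{-\ell/2}\le e^{\ell/2}$.
\end{proof}

We can now control all large subsets at once. Let $Z_S$ denote the rows of $Z$ indexed by $S$.

\begin{proposition}\label{prop:subsets}
Let $n,N,D,\eps$ be as in Theorem~\ref{thm:main}(a), and put $k=\lfloor\eps N\rfloor$ and $m=N-2k$. Let $f$ be as in Lemma~\ref{lem:margin}. With probability at least $9/10$ over $Z\in\R^{N\times d}$, we have $\mathcal Rf(Z_S)<1/2$ for every $S\subseteq[N]$ of size $m$.
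\end{proposition}
\begin{proof}
There are at most $e^L$ such sets, where $L=2\eps N\log(e/(2\eps))$. For $C$ large, the hypotheses give
\[
m\ge C_0n,\qquad L\le c_0m,\qquad L+k\le\sqrt{D(m-1)}/6 .
\]
Take $w,\phi$ from Lemma~\ref{lem:margin} and fix one set $S_0$. We exclude three events.

First, $|w(Z_S)|>1/4$ for some $S$ with probability at most $32e^{L-D-c_0m}\le32e^{-D}$. Second, $\phi(Z_{S_0})\le\sqrt D$ with probability at most $32e^{-2D/3}$. Third, up to the order of the rows, each $Z_S$ is $Z_{S_0}$ with at most $2k$ rows resampled. So by Lemma~\ref{lem:resample},
\[
\Pr\big[\exists S:\ \phi(Z_{S_0})-\phi(Z_S)\ge\sqrt D\big]\le e^{L+k-\sqrt{D(m-1)}/3}\le e^{-\sqrt D/6}.
\]
As $D\ge C$, these probabilities sum to at most $1/10$. Outside the three events, every $S$ has $\phi(Z_S)>0$ and $|w(Z_S)|\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a dense sequence in the metric space, and let $\hat\tau$ be the given estimator.

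(a) Let $Y$ be the corrupted sample. Call a point $t$ \emph{plausible} if there is a set $U$ of $N-k$ indices such that, for every $S\subseteq U$ of size $m$,
\[
\Pr[\rho(\hat\tau(\Pi OY_S),t)\le3r/2]>1/2 .
\]
The probability is over $O$ and the randomness of $\hat\tau$. Output the first plausible point of the sequence, if there is one.

For $P=\normal(\mu,\Sigma)$, write the clean sample as $X=\one\mu^T+Z\Sigma^{1/2}$. Let $f(z)$ be the probability that $\hat\tau(\one\mu^T+z\Sigma^{1/2})$ is farther than $r$ from $\tau(P)$. Since $O\one=\one$, we have $\Pi OX_S=\one\mu^T+\Pi OZ_S\Sigma^{1/2}$. On the event of Proposition~\ref{prop:subsets}, it follows that for every $S$ of size $m$,
\begin{equation}\label{eq:good}
\Pr[\rho(\hat\tau(\Pi OX_S),\tau(P))\le r]>1/2 .
\end{equation}
Let $U^*$ be a set of $N-k$ uncorrupted indices. It witnesses that every point within $r/2$ of $\tau(P)$ is plausible. Conversely, let $t$ be plausible with witness $U$. Then $U\cap U^*$ contains a set $S$ of size $m$, for which $Y_S=X_S$. Two events of probability above $1/2$ intersect, so \eqref{eq:good} gives $\rho(t,\tau(P))\le5r/2$.

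(b) Let $\mathcal G$ be the set of clean samples such that, on each of their $\eps$-corruptions, $\hat\tau$ lands within $r$ of $\tau(P)$ with probability above $1/2$. Off $\mathcal G$, the adversary can cause failure with probability at least $1/2$. Hence $\Pr[X\in\mathcal G]\ge1/5$. By Fact~\ref{fact:blowup}, except with probability $5e^{-\eps^2N}$, the clean sample $X$ is itself an $\eps$-corruption of a member of $\mathcal G$. Output the first point $t$ of the sequence such that $\hat\tau(X)$ lands within $3r/2$ of $t$ with probability above $1/2$. As in (a), this point exists and lies within $5r/2$ of $\tau(P)$.
\end{proof}

\section{Huber's Contamination Model}

Put $\eps_1=\eps/7$. In this section, constants may depend on $\eps$ and $\beta$ but on nothing else. All priors are finitely supported.

\subsection{Sub-Gaussian Priors}

A random vector $\theta$ is \emph{$K$-concentrated} if $\E e^{\ip{u,\theta-\E\theta}}\le e^{\|u\|^2/(2K)}$ for all $u$.

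\begin{lemma}\label{lem:tilt}
Let $\pi$ be a prior on the Euclidean ball of radius $R$, and let $K>0$. There is a $K$-concentrated prior $\nu\le e^{2KR^2}\pi$.
\end{lemma}
\begin{proof}
Let $a$ maximize $\Psi(a)=\log\E_\pi e^{K\ip{a,\theta}}-K\|a\|^2/2$, and let $\nu\propto e^{K\ip{a,\theta}}\pi$. Stationarity gives $a=\E_\nu\theta$. So $\|a\|\le R$, which gives the density bound. The inequality $\Psi(a+u/K)\le\Psi(a)$ says exactly that $\nu$ is $K$-concentrated.
\end{proof}

Large eigenvalues of $\Sigma-I$ cannot always be cancelled by a small amount of noise, so we parametrize them through their square roots. Let $\eta_0=\eps_1/(16\beta)$ and $q=\lceil\beta^2/\eta_0^2\rceil$. Under \eqref{eq:bounded}, at most $q$ eigenvalues of $\Sigma-I$ exceed $\eta_0$ in absolute value. Splitting them off gives
\[
\Sigma=I+F+V\Gamma V^T,\qquad \Gamma=\mathrm{diag}(I_q,-I_q),\quad V\in\R^{d\times2q},
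\]
with $\|F\|_2\le\eta_0$, $\|F\|_F\le\beta$, and $\|V\|_F^2\le q\beta$. Fix one such decomposition for each $P=\normal(\mu,\Sigma)$ and put $\theta(P)=(\mu,F,V)$. These vectors have norm $O(1)$. We call a prior on Gaussians $K$-concentrated if $\theta(P)$ is.

We will also need a dimension-free expansion of the Gaussian density.

\begin{lemma}\label{lem:taylor}
Let $P=\normal(\mu,\Sigma)$ with $\Sigma\succeq\lambda I$ and $0<\lambda\le1$. There are linear maps $\mathcal D_j$ of norm at most $(4/\lambda)^j$, with values in the mean-zero functions in $L^2(P)$, such that for $y=(v,B)$ with $B$ symmetric and $\|y\|<\lambda/4$,
\[
\frac{d\,\normal(\mu+v,\Sigma+B)}{dP}=1+\sum_{j\ge1}\mathcal D_j\,y^{\otimes j}.
\]
\end{lemma}
\begin{proof}
Whitening multiplies $\|y\|$ by at most $1/\lambda$, so assume $P=\normal(0,I)$. The transform $g\mapsto\E_{x\sim P}[g(x)e^{\ip{u,x}-\|u\|^2/2}]$ sends Hermite polynomials to monomials. For a tensor $W$ of order $l$, the preimage of $\ip{W,u^{\otimes l}}$ has norm at most $\sqrt{l!}\,\|W\|$, and it has mean zero if $l\ge1$. The density ratio is sent to $\exp(\ip{v,u}+u^TBu/2)$. The $j$-th term of this exponential series is a sum of $2^j$ terms of degree between $j$ and $2j$ in $u$. Each defines a linear map of $y^{\otimes j}$ of norm at most $\sqrt{(2j)!}/j!\le2^j$.
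\end{proof}

The key step is that noise makes every sufficiently concentrated prior look like a single Gaussian.

\begin{proposition}\label{prop:hide}
There is a constant $C_1$ such that the following holds for $K=C_1n$. For every $K$-concentrated prior $\nu$ on Gaussians satisfying \eqref{eq:bounded}, there are a Gaussian $\bar P$ and distributions $B_P$ with
\[
\dtv\Big(\E_{P\sim\nu}\big((1-\eps_1)P+\eps_1B_P\big)^{\otimes n},\ \bar P^{\otimes n}\Big)\le\eps_1 .
\]
\end{proposition}
\begin{proof}
The constants $c,C$ below do not depend on $C_1$ or on the integer $M\ge1$. Both are chosen at the end, with $C_1$ much larger than $M$.

\emph{The noise.} Write $\E\theta=(\bar\mu,\bar F,\bar V)$ and $\Delta=\theta-\E\theta=(\dot\mu,\dot F,\dot V)$. Then
\[
\Sigma=\bar\Sigma+L+\dot V\Gamma\dot V^T,\qquad
\bar\Sigma=I+\bar F+\bar V\Gamma\bar V^T,\qquad
L=\dot F+\bar V\Gamma\dot V^T+\dot V\Gamma\bar V^T .
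\]
Concentration gives $\|\E\dot V\Gamma\dot V^T\|_2\le2q/K$. As $\E L=0$ and $\E\Sigma\succeq I/\beta$, we get $\bar\Sigma\succeq I/(2\beta)$. Put $z=(1-\eps_1)/\eps_1$ and $\Lambda=8z^2q\beta^2$, and define
\[
\bar P=\normal(\bar\mu,\bar\Sigma),\qquad
B_P=\normal(\bar\mu-z\dot\mu,\ \bar\Sigma-zL+\Lambda\dot V\dot V^T).
\]
This is a valid Gaussian, because its variance along a unit vector $x$ is at least
\[
\frac1{2\beta}-2z\eta_0-2z\sqrt{q\beta}\,\|\dot V^Tx\|+\Lambda\|\dot V^Tx\|^2\ge\frac1{4\beta}.
\]
The parameters of $P$ and $B_P$ differ from those of $\bar P$ by
\[
y=(\dot\mu,\ L+\dot V\Gamma\dot V^T)\qquad\text{and}\qquad y'=(-z\dot\mu,\ -zL+\Lambda\dot V\dot V^T).
\]
For $s\in[0,1]$, let $Q_P(s)$ be the mixture, with weights $1-\eps_1$ and $\eps_1$, of the Gaussians whose parameters differ from those of $\bar P$ by $sy$ and $sy'$. Fix an event $\mathcal E$ and let $\varphi(s)=\E_{P\sim\nu}Q_P(s)^{\otimes n}(\mathcal E)$. We must show that $|\varphi(1)-\varphi(0)|\le\eps_1$.

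\emph{Analytic extension.} All covariances along these paths are at least $I/(4\beta)$, and $\|y\|,\|y'\|\le C$. Apply Lemma~\ref{lem:taylor} around each $s_0\in[0,1]$. It shows that the density of $Q_P(s)$ extends to a holomorphic $L^1$-valued function, of norm at most $2$, on $\Omega=\{s\in\mathbb C:\mathrm{dist}(s,[0,1])<c\}$ for some $c<1$. Hence $\varphi$ is holomorphic on $\Omega$, and $|\varphi|\le2^n$ there. Let $\varphi_J$ denote its Taylor coefficients at $0$.

\emph{Low-order coefficients.} Near $s=0$ we have $dQ_P(s)/d\bar P=1+\sum_{j\ge1}s^jg_j$, where
\[
g_j=(1-\eps_1)\mathcal D_jy^{\otimes j}+\eps_1\mathcal D_jy'^{\otimes j}.
\]
Each of $y,y'$ is a linear function of $\Delta$ plus a linear function of $\Delta^{\otimes2}$. These linear maps have norm $O(1)$, because the only contracted index has range $2q$. In $g_1$ the terms linear in $\Delta$ cancel, by the choice of $z$. Therefore
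\[
g_j=\sum_{l=\max(j,2)}^{2j}\mathcal L_{j,l}\,\Delta^{\otimes l},
\]
where the $\mathcal L_{j,l}$ are fixed linear maps of norm at most $C^j$ into the mean-zero functions in $L^2(\bar P)$. For an independent copy $\Delta'$, concentration and $\|\Delta'\|\le C$ give
\[
\|\E\Delta^{\otimes l}\|^2=\E\ip{\Delta,\Delta'}^l\le(Cl/K)^{l/2}.
\]
The coefficient of $s^J$ in the density of $\E Q_P(s)^{\otimes n}$ with respect to $\bar P^{\otimes n}$ is
\[
\sum_{S\subseteq[n]}\ \sum_{j_i\ge1,\ \sum_{i\in S}j_i=J}\E_\nu\prod_{i\in S}g_{j_i}(x_i).
\]
The terms for different $S$ are orthogonal. The term for a set of size $u$ is a sum of at most $C^J$ linear images of tensors $\E\Delta^{\otimes l}$ with $\max(J,2u)\le l\le2J$, under maps of norm at most $C^J$. Let $1\le J\le Mn$. Since $u\le l/2\le Mn$, we have $\binom nu\le(eMn/u)^u\le(2eMn/l)^{l/2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:coeff}
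|\varphi_J|^2\le C^J\sum_{u=1}^J\binom nu\max_l\,(Cl/K)^{l/2}\le\big(C'\sqrt{M/C_1}\big)^J .
\end{equation}

\emph{Continuation to $s=1$.} Let $\psi$ map $\Omega$ conformally onto the unit disc with $\psi(0)=0$, and let $\kappa=|\psi(1)|<1$. Choose $M$ with $4\kappa^M\le\eps_1/2$. Then use \eqref{eq:coeff} to choose $C_1$ so that $\sum_{J=1}^{Mn}2^J|\varphi_J|\le\eps_1/2$. The function $\varphi(s)-\sum_{J=0}^{Mn}\varphi_Js^J$ is bounded by $2^n+2\le4^n$ on $\Omega$, and it vanishes to order at least $Mn$ at $0$. By the Schwarz lemma, its modulus at $1$ is at most $4^n\kappa^{Mn}\le\eps_1/2$. Hence $|\varphi(1)-\varphi(0)|\le\eps_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:huber}}

Let $K=C_1n$ and $N=C_2n$ for a large integer $C_2$. Suppose that no clean tester with $N$ samples has failure probability $e^{-n}$.

We use the minimax theorem of Le Cam and Kraft~\cite{Kraft55}: for two dominated families, the infimum over tests of the sum of the worst-case error probabilities equals the supremum of $\int\min(p_0,p_1)$ over finite mixtures $p_0,p_1$ from the two families. So there are priors $\pi_0,\pi_1$ on the hypotheses whose mixtures $p_b=\E_{\pi_b}P^{\otimes N}$ satisfy $\int\min(p_0,p_1)\ge e^{-2n}$.

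Draw $W\in\R^{N\times d}$ with density proportional to $\min(p_0,p_1)$. For $b=0,1$, draw $P_b$ from the posterior of $\pi_b$ given $W$. The law of $(P_b,W)$ has density at most $e^{2n}$ with respect to $\pi_b(dP)P^{\otimes N}(dW)$. Apply Lemma~\ref{lem:tilt} to the vector $(\theta(P_0),\theta(P_1))$, and reweight the joint law of $(P_0,P_1,W)$ accordingly. Now each $P_b$ has a $K$-concentrated law $\nu_b$, and the density bound becomes $e^{Cn}$. By the chain rule,
\[
\E_{P\sim\nu_b}\,\mathrm{KL}\big(\mathrm{Law}(W\mid P_b=P)\,\big\|\,P^{\otimes N}\big)\le Cn .
\]
Let $\omega$ be the law of a uniformly random row of $W$. Relative entropy to a product measure is superadditive, and it is jointly convex. So $\mathrm{KL}(\omega\,\|\,\E_{\nu_b}P)\le C/C_2$. For $C_2$ large, Pinsker's inequality gives $\dtv(\omega,\E_{\nu_b}P)\le\eps_1$ for both $b$.

Apply Proposition~\ref{prop:hide} to $\nu_b$ to obtain $\bar P_b$. Looking at a single sample shows that $\dtv(\bar P_b,\E_{\nu_b}P)\le2\eps_1$. Hence $\dtv(\bar P_0,\bar P_1)\le6\eps_1$. Taking $B_0$ and $B_1$ proportional to $(\bar P_1-\bar P_0)_+$ and $(\bar P_0-\bar P_1)_+$, we find $t\le6\eps_1$ with
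\[
(1-t)\bar P_0+tB_0=(1-t)\bar P_1+tB_1 .
\]
Under hypothesis $b$, draw $P\sim\nu_b$ and take $n$ samples from $(1-\eps_1)P+\eps_1B_P$. Then replace each sample, independently with probability $t$, by a sample from $B_b$. This is Huber contamination of rate at most $7\eps_1=\eps$. By data processing, the two resulting laws are each within $\eps_1$ of the same product distribution. Their distance is thus at most $2\eps_1<1/3$, so no tester with $n$ samples succeeds in Huber's model. \qed

\section{Applications}

\subsection{Private Testing: Proof of Corollary~\ref{cor:private}}

Apply Theorem~\ref{thm:main}(a) with $\eps=5/(\xi N)$, so that $k=\lfloor\eps N\rfloor\ge4/\xi$. The resulting tester is deterministic. With probability $9/10$, it is correct on the whole Hamming ball of radius $k$ around $X$. Let $s(X)$ be the Hamming distance from $X$ to the set where it outputs $0$. On that event, $s(X)=0$ under the first hypothesis and $s(X)>k$ under the second. Add Laplace noise of scale $1/\xi$ to $s(X)$ and compare with $k/2$. This is $\xi$-private and fails with probability at most $1/10+e^{-2}/2<1/3$.

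Conversely, changing at most $1/(10\xi)$ samples raises the failure probability of a $\xi$-private tester to at most $e^{1/10}/3<2/5$. Apply Theorem~\ref{thm:main}(b). \qed

\subsection{Covariance Testing: Proofs of Corollary~\ref{cor:cover} and Theorem~\ref{thm:cov}}

For symmetric $A,B$ of spectral norm below $1$, the densities of $\normal(0,I+A)$ and $\normal(0,I+B)$ with respect to $\normal(0,I)$ have inner product $\det(I-AB)^{-1/2}$~\cite{DK21}. This gives a lower bound for clean testing.

\begin{lemma}\label{lem:chi}
Let $A,B$ be i.i.d.\ symmetric matrices of Frobenius norm at most $1/2$, and let $\chi=\E(1-\ip{A,B})^{-N/2}$. If a tester distinguishes $\normal(0,I)$ from every $\normal(0,I+A)$ with $N$ clean samples and failure probability $\delta\le1$, then $\chi\ge(1-\delta)^2/\delta$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $(1-\delta)^2\le\delta\,\E\det(I-AB)^{-N/2}$. Expand
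\[
\det(I-AB)^{-N/2}=\exp\Big(\frac N2\sum_{j\ge1}\frac{\tr((AB)^j)}j\Big)
\]
as an absolutely convergent nonnegative combination of products of traces. A product with $J$ copies of $AB$ equals $\ip{\sigma(A^{\otimes J}),B^{\otimes J}}$ for a permutation $\sigma$ of the $2J$ indices. Its expectation is at most $\|\E A^{\otimes J}\|^2=\E\ip{A,B}^J$. Substituting this bound and summing the series gives $\chi$.
\end{proof}

Let $S$ be the empirical second moment of $n$ samples from $\normal(0,\Sigma)$, where $\|\Sigma\|_2=O(1)$. For a fixed matrix $V$, Bernstein's inequality gives, with probability $1-e^{-D}$ for $D\ge1$,
\begin{equation}\label{eq:bern}
|\ip{V,S-\Sigma}|\le C\big(\sqrt{D/n}+D/n\big)\|V\|_F .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
For the upper bound, reject if $\ip{V,S-I}\ge\eta/2$ for some $V$ in the optimal set. By \eqref{eq:bern}, this fails with probability $O(e^{H(\eta)-c\eta^2n})$. Apply Theorem~\ref{thm:main}(a).

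For the lower bound, suppose that $n\ge10$ samples suffice in Huber's model. Theorem~\ref{thm:huber} gives failure probability $e^{-n}$ with $N=C_2n$ clean samples. Put $\eta=1/(2C_2)$ and suppose that $H(\eta)>N$. We can then greedily choose $\lceil e^N\rceil$ matrices in $\mathcal A$, each having inner product below $\eta$ with the normalizations of the earlier ones. The uniform prior on them has $\chi\le e^{\eta N}+e^{-N}(4/3)^{N/2}\le e^{n/2}+1$. This contradicts Lemma~\ref{lem:chi}, so $n\ge H(\eta)/C_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
\emph{Upper bounds.} We claim that $O((d\sqrt D+D)/\gamma^2)$ clean samples give failure probability $e^{-D}$, for $D\ge1$. Both upper bounds then follow by substituting the values of $D$ from Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:private} and solving for $N$.

Form $S_1,S_2$ from two batches of $n=C'(d\sqrt D+D)/\gamma^2$ samples, with $C'$ large. Let $V=(S_1-I)/\|S_1-I\|_F$. Reject if $\|S_1\|_2>9$ or $\ip{V,S_2-I}>C\sqrt{D/n}$. Each statement below holds with probability $1-O(e^{-D})$.

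If $\Sigma=I$, we accept, by \eqref{eq:bern} and the standard bound $\|Z\|_2\le3\sqrt n$. If $\|\Sigma\|_2>20$, the empirical variance along the top eigenvector exceeds $9$, and we reject. In the remaining case, let $A=\Sigma-I$. The quantity $\|S_1-\Sigma\|_F$ has second moment $O(d^2/n)$. It is an $O(1/\sqrt n)$-Lipschitz function of the whitened sample on $\{\|Z\|_2\le3\sqrt n\}$. Gaussian concentration for a Lipschitz extension bounds it by $C(d+\sqrt D)/\sqrt n$. Also, \eqref{eq:bern} gives $\ip{A,S_1-I}\ge\|A\|_F^2/2$. Hence
\[
\ip{V,A}\ge\frac{\|A\|_F^2/2}{\|A\|_F+C(d+\sqrt D)/\sqrt n}\ge c\min\Big\{\gamma,\frac{\gamma^2\sqrt n}{d+\sqrt D}\Big\}\ge c\sqrt{C'D/n}.
\]
So we reject, by \eqref{eq:bern} for $S_2$. Increasing $D$ by a constant proves the claim.

\emph{Lower bounds.} Apply Lemma~\ref{lem:chi} twice: to the given tester, and to the one from Theorem~\ref{thm:main}(b) or Corollary~\ref{cor:private}. For every prior with $\|A\|_F=\gamma$, this gives
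\[
\log\chi\ge c(1+\eps^2N)\quad\text{(robust case)},\qquad
\log\chi\ge c\big(1+1/(\xi^2N)\big)\quad\text{(private case)}.
\]
Let $A$ be symmetric with independent uniform entries $\pm\gamma/d$ on and above the diagonal. Then $t=\ip{A,B}$ is sub-Gaussian with variance proxy $2\gamma^4/d^2$, and $|t|\le1/4$. For $N\le d^2/(8\gamma^4)$,
\[
\chi\le\E e^{N(t+t^2)/2}\le(\E e^{Nt})^{1/2}(\E e^{Nt^2})^{1/2}\le e^{CN^2\gamma^4/d^2}.
\]
In this range we obtain $N=\Omega(d/\gamma^2)$, together with $N=\Omega(d^2\eps^2/\gamma^4)$ or $N^3=\Omega(d^2/(\gamma^4\xi^2))$, respectively. The point prior $A=\gamma e_1e_1^T$ has $\log\chi\le N\gamma^2$, which gives $N=\Omega(1/(\gamma\xi))$ in the private case. Given this, all the other bounds are automatic when $N>d^2/(8\gamma^4)$.
\end{proof}

\subsection{Spectrum Estimation: Proof of Theorem~\ref{thm:spec}}

In the first two parts, constants may depend on $p$.

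\paragraph{Upper bound.}
The bound is trivial if $N=O(1)$. Otherwise, take $p$ clean batches $X_1,\dots,X_p$ of $b=\Theta(N)$ samples each, where $b\le d$, and let $S_l=X_l^TX_l/b$. Our estimator is $\tr(S_1\cdots S_p)/d$, a decoupled form of the cycle statistic of~\cite{LNW14,KV17}.

Let $1\le D=O(b)$. With probability $1-O(e^{-D})$, all $\|X_l\|_2=O(\sqrt d)$ and all $\|X_lX_{l+1}^T\|_2=O(\sqrt{db})$. For the second bound, note that given $X_l$, this $b\times b$ matrix has i.i.d.\ Gaussian columns with covariance $X_l\Sigma X_l^T$. It follows that $S_1\cdots S_l$ has rank at most $b$ and spectral norm $O((d/b)^{(l+1)/2})$. Now
\[
\tr(S_1\cdots S_p)-\tr(\Sigma^p)=\sum_{l=1}^p\tr\big((S_l-\Sigma)M_l\big),\qquad M_l=\Sigma^{p-l}S_1\cdots S_{l-1}.
\]
The matrix $M_l$ is independent of $S_l$, and $\|M_l\|_F=O(\sqrt b\,(d/b)^{l/2})$, including for $l=1$. By \eqref{eq:bern}, the sum is $O(\sqrt D\,(d/b)^{p/2})$ with probability $1-O(e^{-D})$. Apply Theorem~\ref{thm:main}(a) with $D=C(1+\beps^2N)$.

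\paragraph{Lower bound.}
We use moment-matching priors~\cite{LNS99} and change one eigenvalue at a time. For $b=0,1$, let $\alpha_b$ put mass $2^{1-p}\binom pi$ on $i/(2p)$ for each $0\le i\le p$ of parity $b$. These laws have equal moments below order $p$ and different $p$-th moments. Let
\[
\Sigma=\frac12\Big(I+\sum_{i=1}^ma_iu_iu_i^T\Big),\qquad
m=\Big\lfloor\min\big\{d/2,\ c_1(1+\eps\sqrt N)(d/N)^{p/2}\big\}\Big\rfloor ,
\]
where $(u_i)$ is a Haar orthonormal frame, the $a_i$ are i.i.d.\ from $\alpha_b$, and $c_1$ is small. Taking $C_p$ large makes $m$ exceed any desired constant. Under the two priors, the means of $\tr(\Sigma^p)/d$ differ by $\Omega(m/d)$ and the standard deviations are $O(\sqrt m/d)$. So with probability $9/10$, the target lies on its own side of the midpoint, at distance more than $r=cm/d$.

Suppose a robust estimator has error $r$. Let $\mathcal G$ be the set of inputs on which it lands on side $0$ with probability above $1/2$. Put $k=\lfloor\eps N\rfloor$ and $h(X)=\min\{1,d_H(X,\mathcal G)/(k+1)\}$. For typical $\Sigma$ from prior $0$, we have $\Pr[X\notin\mathcal G]\le1/5$. For typical $\Sigma$ from prior $1$, robustness gives $\Pr[d_H(X,\mathcal G)\le k]\le1/5$. Hence the expectations of $h$ under the two priors differ by at least $2/5$. By the Efron--Stein inequality, under every product law $h$ has standard deviation at most
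\[
\min\{1,\sqrt N/(k+1)\}\le2/(1+\eps\sqrt N).
\]

Now switch the laws of $a_1,\dots,a_m$ one at a time. At step $i$, condition on all $(a_j,u_j)$ with $j\ne i$, and let $P$ be the Gaussian with $a_i=0$. The vector $u_i$ is uniform in a subspace of dimension $d'\ge d/2\ge N$, on which $P$ has covariance $I/2$. Let $L_0,L_1$ be the densities of the two conditional laws of the sample with respect to $P^{\otimes N}$. Write $(x)_j$ for the rising factorial, so that $\E\ip{u,u'}^{2j}=(1/2)_j/(d'/2)_j$ for independent copies $u,u'$ of $u_i$. With $\alpha=\alpha_0-\alpha_1$, the determinant formula gives
\begin{align*}
\|L_0-L_1\|^2&=\iint\E\big(1-aa'\ip{u,u'}^2\big)^{-N/2}\,d\alpha(a)\,d\alpha(a')\\
&=\sum_{j\ge p}\frac{(N/2)_j}{(d'/2)_j}\,\frac{(1/2)_j}{j!}\Big(\int a^j\,d\alpha\Big)^2=O\big((N/d)^p\big).
\end{align*}
Indeed, the first ratio is nonincreasing in $j$, the second is at most $1$, and $|\int a^jd\alpha|\le2^{-j}$. By Cauchy--Schwarz, the $m$ steps together change $\E h$ by $O(m(N/d)^{p/2}/(1+\eps\sqrt N))=O(c_1)$. This is a contradiction for small $c_1$.

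\paragraph{The whole spectrum.}
The upper bound applies equally to the vector of the first $p$ moments, with the Euclidean metric. It gives error $O_p(d^{p/2-1}/N^{(p-1)/2})$. Output any spectrum in $[0,1]^d$ whose moments are within this error of the estimate. By~\cite[Proposition~1]{KV17}, two distributions on $[-1,1]$ whose vectors of first $p$ moments are at distance $\zeta$ have Wasserstein distance $O(1/p+3^p\zeta)$. For two spectra, this distance is $\frac1d\sum_i|\hat\lambda_i-\lambda_i|$. Take $p=\lceil C/\delta\rceil$ and $N=C_\delta\,d^{1-1/(p-1)}$. \qed

\begin{remark}
Our reductions concern sample complexity and are not computationally efficient. We do not know whether $\beps$ can be replaced by $\eps$ in Theorem~\ref{thm:main}(a), or whether Theorem~\ref{thm:huber} holds without condition \eqref{eq:bounded}.
\end{remark}

\end{document}
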